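# A three-point proof that restricted distortion risk measures need not extend

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagos, Espinoza, Moreno and Vielma showed that, on a finite uniform probability space, requiring the distortion axioms only for affine or linear functions of a random vector can strictly enlarge the family of robust uncertainty sets. Their proof uses symbolic computation and an exact mixed integer programming solver. In this paper we replace that computation by a few lines of arithmetic on three equally likely real numbers. The resulting risk measure has no monotone, law invariant extension to all random variables, and three is the smallest number of outcomes for which the enlargement occurs. We also prove from the axioms the containments and the scaling description that accompany their result for finite uniform distributions.

## 1. Introduction

Coherent risk measures (Artzner et al., 1999) act on affine functions of a random vector as worst cases over convex uncertainty sets (Bertsimas and Brown, 2009; Natarajan et al., 2009; Ang et al., 2018). For a finite uniform distribution, Bertsimas and Brown (2009) identified the sets that come from distortion risk measures. Each is a polytope $\Pi_q$, obtained by averaging the data points with all permutations of a nonnegative weight vector $q$.

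Lagos et al. (2015) imposed the axioms only on the affine, or linear, random variables. Their main result, for finite uniform distributions, is that negative weights are then admissible whenever $\Pi_q$ stays in the convex hull of the data, and that such weights can give sets that no nonnegative weights give (their Corollary 3.5 and Lemma 3.7). They also describe these sets as scalings of the classical ones (their Proposition 4.3).

The difficult step is showing that a set is new. For five points in the plane, they compute its vertices, formulate an optimization problem over permutation matrices, linearize it, and bound its value with an exact solver. We know of no other proof of this step.

Our proof takes the data points $-1,0,2$ and the weights $q=(3/5,3/5,-1/5)$. Then $\Pi_q=[-1,7/5]$. Nonnegative weights can reach the endpoint $-1$ only by putting all their mass on one point, and in that case they also reach $2$. Hence $\Pi_q$ is new.

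The space $\{-1,0,2\}$ appears in the conclusions of Lagos et al. (2015) for a different purpose, namely to show that law invariance can be vacuous for linear random variables. Our contribution is the observation that, with suitable weights, it proves their main result and excludes every monotone, law invariant extension. The supporting arguments are standard, and we include them so that nothing rests on an outside characterization of risk measures.

Section 2 fixes notation and proves the classical representation. Section 3 proves the main result, and Section 4 gives the scaling description. Section 5, which the main proof does not need, treats higher dimensions and checks the original five-point example by hand. Section 6 concludes.

## 2. Notation and Background

### 2.1. Notation

Let $\Omega=[N]:=\{1,\dots,N\}$ carry the uniform probability. We identify the space $L_1$ of random variables with $\mathbb R^N$, and list the entries of $\tilde g\in L_1$ in decreasing order as $g_{(1)}\ge\dots\ge g_{(N)}$. Two random variables have the same distribution exactly when one is a permutation of the other. We write $\mathbf 1_A$ for the indicator of $A\subseteq\Omega$, $e$ for the all-ones vector, and $x'$ for the transpose of $x$.

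Fix a random vector $\tilde u$ with values $u^1,\dots,u^N\in\mathbb R^d$, and let $K:=\operatorname{conv}\{u^1,\dots,u^N\}$. The spaces of affine and linear random variables are
$$\mathcal V:=\{x'\tilde u+x_0: x\in\mathbb R^d,\ x_0\in\mathbb R\},\qquad \mathcal V_o:=\{x'\tilde u:x\in\mathbb R^d\}.$$

### 2.2. Distortion Risk Measures

**Definition 2.1.** Let $S$ be $L_1$, $\mathcal V$ or $\mathcal V_o$. A function $\rho:S\to\mathbb R$ is a *distortion risk measure over $S$* if the following hold whenever all arguments belong to $S$.

- (C1) Convexity: $\rho(t\tilde g+(1-t)\tilde h)\le t\rho(\tilde g)+(1-t)\rho(\tilde h)$ for $t\in[0,1]$.
- (C2) Positive homogeneity: $\rho(t\tilde g)=t\rho(\tilde g)$ for $t>0$.
- (C3) Translation equivariance: $\rho(\tilde g+t)=\rho(\tilde g)+t$ for $t\in\mathbb R$.
- (C4) Monotonicity: $\rho(\tilde g)\le\rho(\tilde h)$ if $\tilde g\le\tilde h$.
- (D1) Comonotone additivity: $\rho(\tilde g+\tilde h)=\rho(\tilde g)+\rho(\tilde h)$ if $(g_i-g_j)(h_i-h_j)\ge0$ for all $i,j$.
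- (D2) Law invariance: $\rho(\tilde g)=\rho(\tilde h)$ if $\tilde g$ and $\tilde h$ have the same distribution.

The *uncertainty set* of a function $\rho$ on $S$ is
$$\mathcal U(\rho):=\{v\in\mathbb R^d: x'v\le\rho(x'\tilde u)\text{ for all }x\in\mathbb R^d\}.$$
As in Lagos et al. (2015), $\mathbb U(\mathbb W^*)$, $\mathbb U(\mathbb V^*)$ and $\mathbb U(\mathbb V_o^*)$ denote the families of uncertainty sets of distortion risk measures over $L_1$, $\mathcal V$ and $\mathcal V_o$, respectively.

### 2.3. Ordered Weights

Let
$$\widehat\Delta^N:=\{q\in\mathbb R^N: e'q=1,\ q_1\ge\dots\ge q_N\},\qquad \widehat\Delta^N_+:=\{q\in\widehat\Delta^N:q_N\ge0\}.$$
For $q\in\widehat\Delta^N$, with $\sigma$ ranging over the permutations of $[N]$, define
$$\Pi_q:=\operatorname{conv}\Big\{\sum_i q_{\sigma(i)}u^i\Big\}_\sigma,\qquad \rho_q(\tilde g):=\sum_i q_i\,g_{(i)}=\max_\sigma\sum_i q_{\sigma(i)}g_i. \tag{1}$$
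The last equality is the rearrangement inequality. It gives
$$\rho_q(x'\tilde u+x_0)=\max_{v\in\Pi_q}\,(x'v+x_0). \tag{2}$$
Since a compact convex set is the intersection of its supporting half-spaces, $\mathcal U(\rho_q)=\Pi_q$.

The next lemma is classical (Bertsimas and Brown, 2009). Its proof is the usual decomposition into indicators, as in Schmeidler (1986).

**Lemma 2.2.** *For $q\in\widehat\Delta^N$, the function $\rho_q$ satisfies (C1)–(C3), (D1) and (D2) over $L_1$. The distortion risk measures over $L_1$ are exactly the $\rho_q$ with $q\in\widehat\Delta^N_+$.*

*Proof.* Properties (C1)–(C3) and (D2) are immediate from (1), as is (C4) when $q\ge0$. If $\tilde g$ and $\tilde h$ are comonotone, a permutation that sorts $\tilde g+\tilde h$ sorts both. This gives (D1).

Conversely, let $\rho$ be a distortion risk measure over $L_1$. Put $c_k:=\rho(\mathbf 1_{[k]})$ and $q_k:=c_k-c_{k-1}$. By (C2)–(C4) we have $c_0=0$, $c_N=1$ and $q\ge0$. The decreasing rearrangement of $\tilde g$ is
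$$g_{(N)}+\sum_{k<N}(g_{(k)}-g_{(k+1)})\mathbf 1_{[k]}.$$
All summands and partial sums are nonincreasing vectors, and so are comonotone. Hence
$$\rho(\tilde g)=g_{(N)}+\sum_{k<N}(g_{(k)}-g_{(k+1)})c_k=\sum_k q_k\,g_{(k)}.$$
Finally, for $1\le k<N$ we have $\mathbf 1_{[k-1]}+\mathbf 1_{[k+1]}=\mathbf 1_{[k]}+\mathbf 1_{[k+1]\setminus\{k\}}$. Apply (D1) on the left, and (C1), (C2) and (D2) on the right. This yields $c_{k-1}+c_{k+1}\le2c_k$, that is, $q_{k+1}\le q_k$. ∎

## 3. Distortion Risk Measures over $\mathcal V$ and $\mathcal V_o$

We first establish the containments of Lagos et al. (2015, Corollary 3.5).

**Proposition 3.1.** *For every random vector $\tilde u$ on a finite uniform space,*
$$\mathbb U(\mathbb W^*)=\{\Pi_q:q\in\widehat\Delta^N_+\}\ \subseteq\ \{\Pi_q:q\in\widehat\Delta^N,\ \Pi_q\subseteq K\}\ \subseteq\ \mathbb U(\mathbb V^*)\cap\mathbb U(\mathbb V_o^*). \tag{3}$$
*Specifically, if $q\in\widehat\Delta^N$ and $\Pi_q\subseteq K$, then $\rho_q$ is a distortion risk measure over $\mathcal V$ and over $\mathcal V_o$.*

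*Proof.* The equality follows from Lemma 2.2. The first containment holds because nonnegative weights give convex combinations.

Suppose $\Pi_q\subseteq K$. An inequality between two affine functions that holds at every $u^i$ holds on $K$, and hence on $\Pi_q$. By (2), $\rho_q$ satisfies (C4) over $\mathcal V$ and $\mathcal V_o$. Lemma 2.2 supplies the other axioms. ∎

We now show that the first containment can be strict. Part 1 below proves Lemma 3.7 of Lagos et al. (2015) using only the definition of $\Pi_q$. Part 2 strengthens it.

**Theorem 3.2.** *Let $N=3$, $d=1$, $\tilde u=(-1,0,2)$ and $q=(3/5,3/5,-1/5)\in\widehat\Delta^3$.*

1. *We have $\Pi_q\subseteq K$, and $\Pi_q\ne\Pi_r$ for every $r\in\widehat\Delta^3_+$. Thus the first containment in (3) is strict.*
2. *The function $\rho_q$ is a distortion risk measure over $\mathcal V$ and $\mathcal V_o$, but no monotone, law invariant function on $L_1$ agrees with it on $\mathcal V_o$.*

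*Proof.* Placing the weight $-1/5$ on $-1$, $0$ or $2$ gives $7/5$, $3/5$ or $-1$, respectively. Therefore
$$\Pi_q=[-1,\,7/5]\subsetneq[-1,\,2]=K.$$
A convex combination of $-1,0,2$ equals $-1$ only if all its weight is on $-1$. So if $r\in\widehat\Delta^3_+$ and $-1\in\Pi_r$, then $r=(1,0,0)$ and $\Pi_r=K$. This proves part 1.

The first claim of part 2 follows from Proposition 3.1. For the second, observe that
$$-2\tilde u=(2,0,-4)\le(2,0,-1),$$
and the right side is a permutation of $\tilde u$. Every monotone, law invariant $\rho$ on $L_1$ thus has $\rho(-2\tilde u)\le\rho(\tilde u)$. However, $\rho_q(-2\tilde u)=2>7/5=\rho_q(\tilde u)$. ∎

**Remark 3.1.** Three outcomes are necessary. If $N\le2$, then either $\mathcal V=L_1$, or $\tilde u$ is constant and every $\Pi_q$ equals $K$. In both cases the first containment in (3) is an equality.

## 4. Epsilon Scalings

For $\varepsilon\ge0$, Lagos et al. (2015) call $\hat\rho_\varepsilon:=\varepsilon\rho+(1-\varepsilon)\mathbb E$ the *epsilon scaling* of $\rho$. For completeness we prove their Proposition 4.3, with essentially their change of weights.

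**Proposition 4.1.** *On a finite uniform space,*
$$\{\Pi_q:q\in\widehat\Delta^N\}=\{\mathcal U(\hat\rho_\varepsilon):\varepsilon\ge0,\ \rho\text{ a distortion risk measure over }L_1\}.$$

*Proof.* By Lemma 2.2, the measures $\rho$ on the right are the $\rho_r$ with $r\in\widehat\Delta^N_+$. By (1), the epsilon scaling of $\rho_r$ is $\rho_q$, where $q=\varepsilon r+(1-\varepsilon)e/N\in\widehat\Delta^N$.

Every $q\in\widehat\Delta^N$ has this form. Take $\varepsilon=\max\{1,1-Nq_N\}$ and $r=e/N+(q-e/N)/\varepsilon$. Then $r\in\widehat\Delta^N$ and $Nr_N=1-(1-Nq_N)/\varepsilon\ge0$. ∎

For Theorem 3.2 this gives $\varepsilon=8/5$ and $r=(1/2,1/2,0)$. The example is therefore a scaling of the Conditional Value-at-Risk that averages the worst two of three outcomes.

## 5. Examples in Higher Dimensions

Write $\tilde g\preceq\tilde h$ if $g_{(i)}\le h_{(i)}$ for all $i$. This is first-order stochastic dominance. Sorting both variables shows that every monotone, law invariant function on $L_1$ preserves $\preceq$, a well-known fact (see Bäuerle and Müller, 2006). So, as in Theorem 3.2, a pair $\tilde g,\tilde h\in\mathcal V$ with
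$$\tilde g\preceq\tilde h\qquad\text{and}\qquad\rho_q(\tilde g)>\rho_q(\tilde h) \tag{4}$$
shows that no such function agrees with $\rho_q$ on $\mathcal V$. By (2), it also shows that $\Pi_q\neq\Pi_r$ for all $r\in\widehat\Delta^N_+$.

### 5.1. Full-Dimensional Supports

**Proposition 5.1.** *Let $d\ge1$. The uniform space $[N]$ carries a random vector with $\dim K=d$ for which the first containment in (3) is strict if and only if $N\ge d+2$.*

*Proof.* If $\dim K=d$ and $N\le d+1$, the points $u^i$ are affinely independent. Then $\mathcal V=L_1$, and (3) holds with equality throughout.

Let $N\ge d+2$. Choose $z^2,\dots,z^{N-1}$ that span $\mathbb R^{d-1}$ and sum to zero. Set $u^1=(2,0)$, $u^N=(-1,0)$ and $u^i=(0,z^i)$ for $1<i<N$, so that $\dim K=d$. The vector
$$w=(N-2,-3,\dots,-3,2N-4)$$
satisfies $\sum_iw_i=0$, $\sum_iw_iu^i=0$ and $1\le|w_i|\le2N$.

Take $q=(a,\dots,a,-b)$ with $a=2Nb>0$, normalized so that $e'q=1$. If $p$ is the permutation of $q$ with $p_k=-b$, then $p+(b/w_k)w$ is nonnegative, sums to one, and gives the same combination of the $u^i$ as $p$. Hence $\Pi_q\subseteq K$.

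The first coordinate of $\tilde u$ is $\tilde h=(2,0,\dots,0,-1)$. We have $-2\tilde h\preceq\tilde h$ and $\rho_q(-2\tilde h)=2a+4b>2a+b=\rho_q(\tilde h)$, which is (4). ∎

### 5.2. The Original Five-Point Example

After dividing the points by 100, the data of Lagos et al. (2015, Lemma 3.7) are
$$(86,50),\ (57,81),\ (13,99),\ (-96,30),\ (85,-52),\qquad q=\tfrac1{100}(27,27,27,27,-8).$$
The lines through cyclically consecutive points describe the pentagon $K$ as the set of $(s,t)$ with
$$\begin{gathered}31s+29t\le4116,\qquad 9s+22t\le2295,\qquad -69s+109t\le9894,\\ -82s-181t\le2442,\qquad 102s-t\le8722.\end{gathered}$$
The set $\Pi_q$ is the convex hull of the five points $0.27\sum_iu^i-0.35\,u^k$, namely
$$(9.05,38.66),\ (19.2,27.81),\ (34.6,21.51),\ (72.75,45.66),\ (9.4,74.36).$$
Each has $s,t\in[0,75]$ and $s+t\le120$. The five left sides above are then at most $3720$, $2055$, $8175$, $0$ and $7650$, so $\Pi_q\subseteq K$.

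Now let $\tilde g=-\tilde u_1+5\tilde u_2$ and $\tilde h=-2\tilde u_1+\tilde u_2+286$, where $\tilde u_1,\tilde u_2$ are the coordinates of $\tilde u$. Their sorted values satisfy
$$(482,348,246,164,-345)\le(508,359,253,164,64),$$
while $\rho_q(\tilde g)=362.40>341.56=\rho_q(\tilde h)$. This is (4), so the original example also needs no solver.

## 6. Conclusions

The strict enlargement found by Lagos et al. (2015) already occurs for three equally likely points on a line. There, a negative weight lets the uncertainty set reach one endpoint of the support without reaching the other, which nonnegative weights cannot do.

The same example illustrates their closing observation that the sets $\Pi_q$ do not account for every restricted distortion risk measure. For $\tilde u=(-1,0,2)$, the map $\tilde g\mapsto g_2$ is linear and monotone. On $\mathcal V$ it equals the median, so it is law invariant there. It is therefore a distortion risk measure over $\mathcal V$ and $\mathcal V_o$, with uncertainty set $\{0\}$. Averaging over $\sigma$ in (1) shows that every $\Pi_q$ contains the mean $1/3$. Both containments in (3) are thus strict on this space.
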